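# Outliers escape t-SNE in pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergam, Snoeck and Verma proved that a lone outlier has bounded outlier number in every stationary t-SNE plot. We show that their theorem does not extend even to two outliers, and we determine what replaces it. For fixed $m\ge2$ and perplexity $\rho>m-1$, the largest outlier number of a group of $m$ points in a stationary planar plot of $n$ points is
$$(1+o(1))\sqrt{\frac{3\log n}{\log(\rho/(m-1))}}.$$
Global minimizers of the t-SNE loss attain this value.

## 1 Introduction

Many readers of a t-SNE plot (van der Maaten & Hinton, 2008) are looking for something rare, such as a few unusual cells or a handful of fraudulent transactions. They can find it only if the method is able to draw those points apart from the rest.

Bergam et al. (2025) showed that this ability is severely limited for a single point. They define the *outlier number* of a plot as the margin between one point and the others, divided by the diameter of the others (or by 1, if that is larger). Their Theorem 9 bounds it by $3.266+o(1)$ at every stationary point, for every input and perplexity. They remark that the definition extends to several outliers, and their experiments use many, but the theorem concerns one.

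At the other extreme, a group with more points than the perplexity can keep all of its affinity to itself, and one expects it to separate freely. At the usual perplexity of 30, this leaves groups of 2 to 30 points unaccounted for. How far from the rest can t-SNE draw them? Table 1 illustrates our answer.

| Group size $m$ | 2 | 10 | 20 | 30 | 31 |
|---|---|---|---|---|---|
| Some stationary plot reaches | 2.1 | 3.8 | 6.5 | 27 | any value |
| No stationary plot exceeds | 4.7 | 6.6 | 9.8 | 36 | no bound |

*Table 1: Outlier numbers of groups in planar plots with $n=10^4$ and $\rho=30$, computed from Theorem 4.*

We make three contributions.

(i) **A resolution limit for groups.** We determine the largest outlier number of a group, up to a small factor and an additive constant, at finite sample sizes (Theorem 4). For a pair, it stays bounded exactly when the perplexity grows polynomially in $n$.

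(ii) **Sharp asymptotics.** For fixed group size and perplexity, we find the leading constant in every output dimension and attain it at global minimizers (Theorem 5). The upper bound also covers outliers scattered in different directions.

(iii) **The role of the bulk.** For each fixed diameter of the remaining points, the largest gap is governed by a minimum-energy problem (Theorem 8). In the plane, a constant bound returns once that diameter is polynomial in $n$ (Theorem 10).

## 2 Related Work

### 2.1 Guarantees and Analysis of t-SNE

Linderman & Steinerberger (2019) and Arora et al. (2018) proved cluster guarantees for the early exaggeration phase. Large-sample limits were studied by Zhang & Steinerberger (2021), Auffinger & Fletcher (2023), and Calder et al. (2026). Kobak et al. (2019) estimated the distance between two idealized clusters by matching input and output affinities. Our simplest example uses the same calculation, as does Corollary 4 of Bergam et al. (2025). Haridas & Murray (2026) construct critical points within symmetry classes, a classical device that we use in Theorem 6(a).

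### 2.2 Limitations and Outliers

Wattenberg et al. (2016) illustrated how strongly cluster separation depends on the perplexity. Schubert & Gertz (2017) observed that t-SNE hides outliers.

The closest work is Bergam et al. (2025). We borrow its comparison of attraction and repulsion across a hyperplane, its simplex with a poison point, and its use of additive invariance, which goes back to Lee & Verleysen (2011). Li & Mossel (2026) proved that nearly uniform affinities force optimal plots to collapse. Our proof of Theorem 8 follows their plan of locating most points first and then treating the others one at a time. We know of no earlier bound on the separation of a group in terms of its size and the perplexity.

## 3 Preliminaries

All logarithms are natural. For an input $X=\{x_1,\dots,x_n\}\subset\mathbb R^{n-1}$ and $j\ne i$, let
$$P_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{k\ne i}\exp(-\|x_i-x_k\|^2/2\sigma_i^2)},\qquad P_{ij}=\frac{P_{j|i}+P_{i|j}}{2n}.$$
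As in Bergam et al. (2025), $\sigma_i\in[0,\infty]$ brings the entropy of the *row* $P_{\cdot|i}$ as close as possible to $\log\rho$, where $\rho\in[1,n-1]$ is the perplexity. The entropy equals $\log\rho$ unless $x_i$ has more than $\rho$ tied nearest neighbors. In that case the row is uniform on those neighbors and its entropy is larger. We call $X$ **calibrated** if every row has entropy exactly $\log\rho$.

For a plot $Y=\{y_1,\dots,y_n\}\subset\mathbb R^d$, with $d$ fixed, put
$$w(y)=\frac1{1+\|y\|^2},\qquad w_{ij}=w(y_i-y_j),\qquad Z=\sum_{i\ne j}w_{ij},\qquad Q_{ij}=\frac{w_{ij}}Z.$$
The loss is $\mathcal L_X(Y)=\mathrm{KL}(P\|Q)$, with gradient
$$\nabla_{y_i}\mathcal L_X=4\sum_{j\ne i}(P_{ij}-Q_{ij})\,w_{ij}\,(y_i-y_j).\tag{1}$$

**Definition 1.** A plot $Y$ is **stationary** at perplexity $\rho$ if $\nabla\mathcal L_X(Y)=0$ for some input $X$.

Throughout, $S\subset[n]$ is a *group* of $m\le n/2$ indices. Its complement $B$ is the *bulk*, of size $N=n-m$. Proofs are in the appendices.

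## 4 Representation of Outlier Groups

The outlier number has two natural extensions to groups. One asks that all members lie beyond a common hyperplane. The other asks only that some member be far away.

**Definition 2.** Let $b=\max\{1,\operatorname{diam}Y_B\}$. The **gap** and the **reach** of $S$ are
$$\gamma=\operatorname{dist}(\operatorname{conv}Y_S,\operatorname{conv}Y_B),\qquad g=\max_{i\in S}\operatorname{dist}(y_i,\operatorname{conv}Y_B).$$
The **outlier number** of $S$ is $\gamma/b$. Let $A(n,m,\rho)$ and $\bar A(n,m,\rho)$ be the suprema of $\gamma/b$ and $g/b$ over all stationary plots and all groups of size $m$.

Clearly $A\le\bar A$. For $m=1$, both are the quantity bounded by Bergam et al.

### 4.1 Small Groups, Small Leaks

A lone outlier must give all of its affinity to the bulk. A member of a group need only give enough to bring its entropy up to $\log\rho$. Let $H_2$ denote binary entropy.

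**Definition 3.** For $m\ge2$, the function
$$F(\theta)=H_2(\theta)+(1-\theta)\log(m-1)+\theta\log N$$
increases strictly from $\log(m-1)$ to $\log(n-1)$ on $[0,N/(n-1)]$. For $\rho>m-1$, the **leak** $\ell$ is the solution of $F(\ell)=\log\rho$ in this interval. For $m=1$, set $\ell=1$.

A little mass spread over many points supplies a lot of entropy. Indeed, for fixed $m\ge2$ and $\rho>m-1$, the equation forces $\ell\to0$, hence $H_2(\ell)\to0$ and
$$\ell=(1+o(1))\frac{\log(\rho/(m-1))}{\log n}.\tag{2}$$

The leak controls how far a group can go. Write $\kappa_d=4(d+1)/(d+2)$, so that $\kappa_2=3$.

**Theorem 4.** *Let $2\le m\le n/2$ and $2<\rho\le N-1$. If $\rho\le m-1$, then $A(n,m,\rho)=\infty$. Otherwise,*
$$\sqrt{\frac2\ell-2}\;\le\;A(n,m,\rho)\;\le\;\sqrt{\frac{\kappa_d}{\ell}\cdot\frac n{N-2}}+\frac32.$$
*Both lower bounds are witnessed by calibrated inputs.*

For a pair, $\log(\rho/2)\le\ell\log N\le\log\rho$. Within the range of the theorem, $A(n,2,\rho)$ is therefore bounded if and only if $\rho\ge n^{\Omega(1)}$. The proof of the upper bound also applies to $m=1$. In the plane it gives $\sqrt3+3/2+o(1)$, about $3.23$, which recovers the bound of Bergam et al.

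### 4.2 The Sharp Constant

The upper bound in Theorem 4 has the correct leading term. It cannot be improved by restricting attention to optimal plots.

**Theorem 5.** *Fix $m\ge2$ and $\rho>m-1$. As $n\to\infty$, both $A(n,m,\rho)$ and $\bar A(n,m,\rho)$ equal*
$$(1+o(1))\sqrt{\frac{\kappa_d\log n}{\log(\rho/(m-1))}}.\tag{3}$$
*Moreover, there are inputs whose loss attains its minimum and for which a given group of size $m$ has outlier number (3) in every global minimizer.*

The inputs behind the last statement have many tied distances in the bulk. The next theorem shows that the growth does not depend on the convention for ties.

**Theorem 6.** *Fix $d=2$, $m\ge2$ and $\rho>m-1$, and let $n\to\infty$.*

*(a) If $\rho\ge4$ and $3\mid N$, some calibrated input has a stationary plot in which a group of size $m$ has outlier number (3).*

*(b) For all large $n$, there is a calibrated input whose loss attains its minimum and for which a given group of size $m$ has outlier number $\Theta(\sqrt{\log n})$ in every global minimizer.*

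The bulk in (b) is a regular simplex with a poison point, with one distance altered to break a tie.

## 5 Dependence on the Bulk

A distant group settles where its input and output affinities to the bulk agree. Since $Q$ is normalized by $Z$, it travels farthest when the bulk makes $Z$ small.

**Definition 7.** Let $e_d(\beta)$ be the infimum of the **energy** $\iint w(y-y')\,d\mu(y)\,d\mu(y')$ over probability measures $\mu$ supported on finite subsets of $\mathbb R^d$ of diameter at most $\beta$.

**Theorem 8.** *Fix $m\ge2$, $\rho>m-1$ and $\beta>0$. In every stationary plot with $\operatorname{diam}Y_B\le\beta$,*
$$\gamma\le g\le(1+o(1))\sqrt{\frac{2}{\ell\,e_d(\beta)}}.$$
*Conversely, there are inputs whose loss attains its minimum and whose global minimizers all satisfy $\operatorname{diam}Y_B\le\beta$ and $\gamma=(1+o(1))\sqrt{2/(\ell\,e_d(\beta))}$.*

The converse rests on a match between two normalizations. Every row of t-SNE has the same total mass, and an energy-minimizing measure has the same potential at every point of its support. The output affinities of such a measure can therefore be approximated by input affinities.

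The constant in Theorem 5 comes from the case $\beta=1$.

**Lemma 9.** *We have $e_d(1)=2/\kappa_d$. The uniform measure on the vertices of a regular unit simplex attains this value.*

Lim & McCann (2021) show that the same measure maximizes variance at a given diameter. Combining that fact with Jensen's inequality gives only $e_2(1)\ge3/5$, whereas we need $2/3$. We use a trace and rank argument in the manner of Welch (1974).

Finally, a larger planar bulk holds a group closer, relative to its own size.

**Theorem 10.** *Let $d=2$. There is an absolute constant $C$ such that, for $2\le m\le n/2$ and $\rho>m-1$, every stationary plot satisfies*
$$\frac\gamma b\le\frac{C}{\sqrt{\ell\,(1+\log\min\{b,N\})}}+\frac32.$$
*Also, $e_2(\beta)=\Theta(\beta^{-2}\log\beta)$ for $\beta\ge2$.*

By Theorem 8, the logarithm cannot be replaced by a faster-growing function of $b$. For fixed $m$ and $\rho$, (2) shows that plots with $b\ge n^{\varepsilon}$ have outlier number $O(1+\varepsilon^{-1/2})$.

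## 6 Discussion

The constant bound of Bergam et al. depends on the outlier being alone. One companion can reduce its affinity to the bulk by a factor of order $\log n$, and the Cauchy kernel turns this into a distance of order $\sqrt{\log n}$. This growth is slow. At practical sample sizes, the stronger effect is the dependence on $\rho/(m-1)$ shown in Table 1.

Our upper bounds apply to every stationary point that an optimizer might reach. Our examples are constructed, and we make no claim about which plot gradient descent finds. We leave open the best constant for global minimizers of calibrated inputs at fixed perplexity. We also leave open whether Theorem 10 is tight when $b$ grows at a prescribed rate with $n$.

## A Appendix: Representation of Outlier Groups

Put $s_{ij}=1/w_{ij}$, $z=Z/N^2$ and $\xi_{ij}=zs_{ij}$. Let $Z_B$ be the part of $Z$ coming from pairs within $B$, and let $z_B=Z_B/N^2$. Up to an additive constant, the loss is
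$$\mathcal E(Y)=\sum_{i\ne j}P_{ij}\log s_{ij}+\log z=\sum_{i\ne j}P_{ij}\log\xi_{ij}.$$
We use the function $\varphi(u)=u-1-\log u\ge0$ and the elementary facts
$$\xi_{ij}\ge N^{-2},\qquad\sum_{i\ne j}\xi_{ij}^{-1}=N^2,\tag{4}$$
$$|\log w(y-v)-\log w(y'-v)|\le\log\big(2+2\|y-y'\|^2\big).\tag{5}$$

Call a plot **near-optimal** if its loss is within $n^{-3}$ of the infimum. Near-optimal plots form a nonempty closed set. If their diameters are bounded for a given $n$, a global minimizer therefore exists. Our asymptotic statements hold along every sequence of near-optimal plots, and hence uniformly over such plots.

### A.1 Force Balance

**Lemma 11.** *Let $\rho>m-1$, let $Y$ be stationary, and put $R=\sqrt{2nN/(\ell Z)}$. Then $\gamma\le R+\frac32b$. For fixed $m$, also $g\le(1+o(1))(R+\frac32b)$, uniformly in $Y$.*

*Proof.* Suppose row $i\in S$ gives mass $\theta$ to $B$. For $m\ge2$, the chain rule for entropy gives $\log\rho\le H(P_{\cdot|i})\le F(\theta)$, as in Fano's inequality. Thus $\theta\ge\ell$, which also holds for $m=1$. Hence
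$$\sum_{j\in B}P_{ij}\ge\frac\ell{2n}\qquad(i\in S).\tag{6}$$

*The gap.* Assume $\gamma>0$. Choose a unit vector $u$ with $h_{ij}:=u\cdot(y_i-y_j)\ge\gamma$ for all $i\in S$, $j\in B$. Sum the $u$-components of (1) over $S$. The terms within $S$ cancel, so some $i\in S$ satisfies
$$\sum_{j\in B}P_{ij}w_{ij}h_{ij}\le\frac1Z\sum_{j\in B}w_{ij}^2h_{ij}.$$
Let $h=\min_{j\in B}h_{ij}$ and $r=\min_{j\in B}\|y_i-y_j\|$. Both are at least $\gamma$, and the corresponding maxima are at most $h+b$ and $r+b$. By (6),
$$\frac\ell{2n}\cdot\frac{h}{1+(r+b)^2}\le\frac NZ\cdot\frac{h+b}{(1+r^2)^2}.\tag{7}$$
It follows that $\gamma^2\le1+r^2\le R^2(1+b/\gamma)^3$. Since $(1+t)^{-3/2}\ge1-\frac32t$ for $t\ge0$, we obtain $\gamma-\frac32b\le R$.

*The reach.* We may assume $g\ge b$ and $\eta:=N^{-1/4}\le\frac12$. Take a point of $Y_S$ at distance $g$ from $\operatorname{conv}Y_B$. Let $v$ be its nearest point in that hull, and let $u$ be the unit vector from $v$ toward it. Call $u\cdot(y-v)$ the height of $y$. The chosen point has height $g$, and the bulk has height at most $0$.

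Divide $[(1-\eta)g,g]$ into $m$ equal intervals. The interior of one of them contains no point's height. Let $S'\ne\emptyset$ consist of the points at or above its upper end. For $i\in S'$, we have $h_{ij}\ge(1-\eta)g$ when $j\in B$, and $h_{ij}\ge\eta g/m$ when $j\in S\setminus S'$.

Now sum (1) over $S'$. The attraction terms from $S\setminus S'$ are nonnegative and can be dropped. Since $w_{ij}^2h_{ij}\le h_{ij}^{-3}$, we obtain (7) for some $i\in S'$, with an extra $m^4/(\eta^3g^3Z)$ on the right.

Here $r\le g+b\le2g$ and $h\ge g/2$, so $(h+b)/(1+r^2)^2\ge1/(50g^3)$. The extra term is therefore absorbed by replacing $N$ in (7) with $N+50m^4\eta^{-3}=(1+o(1))N$. The previous calculation, with $(1-\eta)g$ in place of $\gamma$, finishes the proof. ∎

We also need a lower bound on $Z$ in the plane.

**Lemma 12.** *There is an absolute $c>0$ such that any $k\ge2$ planar points of diameter at most $D$, where $D\ge1$, satisfy*
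$$\sum_{i\ne j}w_{ij}\ge c\,\frac{k^2}{D^2}\big(1+\log\min\{D^2,k\}\big).$$

*Proof.* Let $\nu(t)$ count the ordered pairs $i\ne j$ at squared distance at most $t$. For $0<t\le D^2$, the points are covered by at most $\lceil D\sqrt{2/t}\rceil^2\le6D^2/t$ squares of diameter $\sqrt t$. By Cauchy–Schwarz, $\nu(t)\ge k^2t/(6D^2)-k$. This is at least $k^2t/(12D^2)$ when $t\ge12D^2/k$. Restricting the following integral to $\max\{1,12D^2/k\}\le t\le D^2$ gives
$$\sum_{i\ne j}w_{ij}=\int_0^\infty\frac{\nu(t)\,dt}{(1+t)^2}\ge\frac{k^2}{48D^2}\log\min\{D^2,k/12\}.$$
If that range is empty, the right side is negative and the inequality still holds. Average it with the trivial bound $\sum_{i\ne j}w_{ij}\ge k^2/(4D^2)$. ∎

### A.2 Dataset Construction

We specify an input by a symmetric matrix $M$ with zero diagonal. Its entries lie in $[-1,1]$ within $S$ and within $B$, and equal $L>1$ between the two parts.

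By Schoenberg (1935), a symmetric matrix with zero diagonal is the squared distance matrix of $n$ points in $\mathbb R^{n-1}$ exactly when its quadratic form is nonpositive on $\mathbf 1^\perp$. Adding a large constant to the off-diagonal entries of $M$ achieves this. The constant cancels from the affinities, so $P_{j|i}\propto\exp(-M_{ij}/2\sigma_i^2)$. Increasing $L$ moves $S$ away from $B$ in a new orthogonal direction.

To *put a graph on a part* means to set $M_{ij}=0$ on its edges and $M_{ij}=1$ on its non-edges.

**Lemma 13.** *(a) If $m\ge2$, $\rho>m-1$ and $S$ carries the complete graph, then each row in $S$ gives $\ell/N$ to each bulk point and $(1-\ell)/(m-1)$ to each other point of $S$.*

*(b) If $i$ lies in a part of size $k\ge\rho+1$, then the mass $\theta_i$ that row $i$ gives to the other part tends to $0$ as $L\to\infty$ with $n$ fixed.*

*Proof.* (a) The row is uniform on each part and has $m-1<\rho$ nearest neighbors. Its mass $\theta$ on $B$ is thus at most $N/(n-1)$ and satisfies $F(\theta)=\log\rho$.

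(b) Suppose $\theta_i\to\theta>0$ along a sequence. The entries across the parts are the smallest in the row, so $\theta\le(n-k)/(n-1)$. Since $\theta_i\le n\exp(-(L-1)/2\sigma_i^2)$, we have $\sigma_i\to\infty$. The row therefore has entropy $\log\rho$ and becomes uniform within its own part. In the limit,
$$\log\rho=H_2(\theta)+(1-\theta)\log(k-1)+\theta\log(n-k)>\log(k-1),$$
a contradiction. ∎

In all asymptotic constructions, $m\ge2$ and $\rho>m-1$ are fixed and $S$ carries the complete graph. We take $L$ so large that $\theta_j\le n^{-3}$ for all $j\in B$. Then
$$P_{ij}=(1+o(1))\frac{\ell}{2N^2}\quad(i\in S,\ j\in B),\qquad P_{ij}=\Theta(1/N)\quad(i\ne j\in S).\tag{8}$$
In particular, the pairs that meet $S$ have total weight $O(1/N)$.

**Lemma 14.** *Assume (8) and $\operatorname{diam}Y_B=O(1)$. Suppose that moving all of $S$ to a common location never lowers the loss by more than $n^{-3}$. Then $\operatorname{diam}Y_S=o(1)$ and $\gamma=(1+o(1))\sqrt{2/(\ell z_B)}$.*

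*Proof.* Hold the bulk fixed. Since $Z_B=\Theta(N^2)$,
$$\log Z=\log Z_B+\frac2{Z_B}\sum_{i\in S,\,j\in B}w_{ij}+O(N^{-2}),$$
uniformly in $Y_S$. With $u_{ij}=w_{ij}/(Z_BP_{ij})$, this gives
$$\mathcal E=\text{const}+2\sum_{i\in S,\,j\in B}P_{ij}\varphi(u_{ij})+\sum_{i\ne j\in S}P_{ij}\log s_{ij}+O(N^{-2}).$$
Let $R_0=\sqrt{2/(\ell z_B)}$, which tends to infinity. Placing all of $S$ at one point at distance $R_0$ from the bulk makes every $u_{ij}=1+o(1)$. The first sum is then $o(\ell/N)$ and the second is zero.

Both sums are nonnegative, and $N^{-2}=o(\ell/N)$ by (2). Hence both are $o(\ell/N)$ at $Y$. The second gives $\operatorname{diam}Y_S=o(1)$. The first gives a pair with $u_{ij}\to1$, that is, $\|y_i-y_j\|=(1+o(1))R_0$. Both parts have bounded diameter, so the claim follows. ∎

### A.3 Omitted Proofs

**Proof of Theorem 4.** Apply Lemma 9 to the empirical measure of $Y_B/b$. Since $w(y)\ge b^{-2}w(y/b)$ and $\kappa_d\le4$,
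$$Z\ge\frac1{b^2}\Big(\frac{2N^2}{\kappa_d}-N\Big)\ge\frac{2N(N-2)}{\kappa_db^2}.\tag{9}$$
Lemma 11 now gives the upper bound.

For the lower bounds, put a cycle on $B$. Put the complete graph on $S$ if $\rho>m-1$, and a cycle otherwise. Every point has fewer than $\rho$ nearest neighbors, so the input is calibrated and all $\sigma_i>0$. By symmetry, all entries of $P$ across the parts equal one number $p>0$.

Place $B$ at one point and $S$ at another, at distance $\gamma$. Forces within each part vanish. By (1), the plot is stationary if the entries of $Q$ across the parts equal $p$, that is, if
$$1+\gamma^2=\frac{1/p-2mN}{N(N-1)+m(m-1)}.$$
Let $L\to\infty$ and apply Lemma 13. If $\rho\le m-1$, then $p\to0$ and $\gamma\to\infty$. Otherwise $p\to\ell/(2nN)$. The denominator is at most $nN$, so the right side has limit at least $2/\ell-2m/n\ge2/\ell-1>1$. Since $b=1$, the bound follows. ∎

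**Proof of Theorem 5.** Lemma 11 and (9) give $\bar A\le(1+o(1))\sqrt{\kappa_d/\ell}$. Theorem 8 with $\beta=1$, together with Lemma 9, gives global minimizers with $b=1$ and $\gamma=(1+o(1))\sqrt{\kappa_d/\ell}$. Now apply (2). ∎

**Proof of Theorem 6(a).** Put three cycles of length $N/3$ on $B$, and join corresponding vertices in triangles. This graph is 4-regular, so the input is calibrated. If a bulk row gives mass $\theta$ to its $N-5$ non-neighbors in $B$, then $\theta\log(N-5)\le\log\rho$, so $\theta\to0$. The sum of $P_{ij}$ over $i$ in cycle $a$ and $j$ in cycle $a'$ thus tends to $\pi_{aa'}$, where $\pi_{aa}=1/6$ and $\pi_{aa'}=1/12$ for $a\ne a'$.

Restrict the loss to plots that are constant on four blocks, namely $S$ and the three cycles. Let the cycles lie at $v_1,v_2,v_3$. Such plots have $z\ge1/3-o(1)$, and the fully collapsed plot has $\mathcal E=o(1)$. Hence the distances $\|v_a-v_{a'}\|$ are bounded for plots that are near-optimal within this class. For these plots, $\mathcal E\ge J(v)-o(1)$, where
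$$J(v)=-\sum_{a,a'}\pi_{aa'}\log w(v_a-v_{a'})+\log\Big(\frac19\sum_{a,a'}w(v_a-v_{a'})\Big).$$
Conversely, for any fixed $v$, placing $S$ at $v_1$ gives $\mathcal E=J(v)+o(1)$.

Up to a constant, $J(v)$ is $\mathrm{KL}(\pi\|\pi^v)$, where $\pi^v_{aa'}\propto w(v_a-v_{a'})$. It is minimized exactly when $w(v_a-v_{a'})=1/2$ for all $a\ne a'$. The three distances therefore tend to $1$, so $b\to1$ and $z_B\to2/3$. Lemma 14 gives $\gamma=(1+o(1))\sqrt{3/\ell}$. In particular, the restricted minimum is attained.

At this minimum, the gradients sum to zero on each block. They are constant on each block, by rotating the cycles and permuting $S$. Hence they all vanish. ∎

**Proof of Theorem 6(b).** Put a star with center $0$ on $B$, and change $M_{0j}$ to $-1$ for one leaf $j$. Call the other $k=N-2$ leaves *ordinary*. Every bulk point has a unique nearest neighbor, so the input is calibrated. As in (a), each leaf gives mass $O(1/\log n)$, evenly spread, to the other leaves. Thus, for distinct leaves $i,i'$,
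$$2P_{0i}\ge\frac{1-o(1)}N,\qquad P_{ii'}=o(N^{-2}).$$

Let $Y$ be near-optimal, with $y_0$ at the origin. Let $T$ be the mean of $\log s_{0i}$ over the ordinary leaves. We split $\mathcal E=\sum P_{ij}\log\xi_{ij}$ into three parts.

- Pairs formed by the center and an ordinary leaf have equal weights, of total $1-o(1)$. They contribute $(1-o(1))(T+\log z)$.
- Pairs of ordinary leaves contribute at least $-o(1)$, by (4) and $\log\xi\ge-1/\xi$.
- The remaining pairs have total weight $O(1/N)$. By (4), they contribute at least $-o(1)$.

The collapsed plot has $\mathcal E=o(1)$, so
$$T+\log z\le o(1).\tag{10}$$

We claim that $z$ is bounded away from zero. Otherwise $t_0:=\log(1/z)\to\infty$ along a subsequence. Let $G(t)$ be the fraction of ordinary leaves with $\log s_{0i}\le t_0+t$. Whenever $G(t)>0$, apply Lemma 12 to these leaves and the center, with $D=2e^{(t_0+t)/2}$. This gives
$$G(t)^2\big(1+\log\min\{e^{t_0+t},\,kG(t)+1\}\big)\le Ce^t.$$
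Hence $G(t)\le\sqrt C\,e^{t/2}$ for all $t$, and $G(t)\to0$ for each fixed $t$. Now
$$T+\log z=\int_0^\infty(1-G(t))\,dt-\int_{-\infty}^0G(t)\,dt.$$
The first integral tends to infinity by Fatou's lemma, while the second is at most $2\sqrt C$. This contradicts (10) and proves the claim.

Next, move any leaf $i$ to the origin. Its attraction term with the center falls by at least $(1-o(1))N^{-1}\log s_{0i}$. By (5), its other attraction terms rise by at most $o(N^{-1})\log(2s_{0i})$. The term $\log z$ rises by at most $2n/Z=O(1/N)$. Near-optimality forces $s_{0i}=O(1)$.

The bulk thus has bounded diameter. Lemma 14 and (2) give $\gamma/b=\Theta(\sqrt{\log n})$. They also bound the diameter of $Y$, so a global minimizer exists. ∎

## B Appendix: Dependence on the Bulk

### B.1 Omitted Proofs

**Proof of Lemma 9.** Let $\mu$ have weights $\mu_a$ at points $v_a$, with $t_{aa'}:=\|v_a-v_{a'}\|^2\le1$. The symmetric matrix $W_{aa'}=\sqrt{\mu_a\mu_{a'}}\,(1-t_{aa'})$ has trace $1$. Its quadratic form vanishes on the subspace
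$$\Big\{u:\ \sum_a\sqrt{\mu_a}\,u_a=0,\ \ \sum_a\sqrt{\mu_a}\,u_av_a=0\Big\},$$
which has codimension at most $d+1$. So $W$ has at most $d+1$ positive eigenvalues, and their sum is at least $1$. By Cauchy–Schwarz,
$$\sum_{a,a'}\mu_a\mu_{a'}(1-t_{aa'})^2=\operatorname{tr}W^2\ge\frac1{d+1}.$$
For $t\in[0,1]$,
$$\frac1{1+t}-\frac{1+(1-t)^2}2=\frac{t^2(1-t)}{2(1+t)}\ge0.$$
The energy is therefore at least $\frac12(1+\frac1{d+1})=2/\kappa_d$. The simplex has energy $\frac1{d+1}+\frac d{2(d+1)}$, which is the same number. ∎

**Proof of Theorem 8.** The upper bound follows from Lemma 11, since $Z\ge N^2e_d(\beta)-N$ and $\ell\to0$.

For the converse, fix $\varepsilon>0$. By shrinking a nearly optimal measure slightly, choose finitely many *sites* $v_a$, of diameter strictly less than $\beta$, that support a measure of energy at most $e_d(\beta)+\varepsilon$. Choose weights $\mu_a$ that minimize the energy on these sites, and discard sites of weight zero. If $z^*$ is the resulting energy, the Lagrange condition reads
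$$\sum_{a'}\mu_{a'}w(v_a-v_{a'})=z^*\quad\text{for every }a.\tag{11}$$
Assign $\mu_aN+O(1)$ bulk indices to site $a$, and write $y_i^*$ for the site of $i$.

We will construct inputs whose near-optimal plots satisfy, after an isometry,
$$\max_{i\in B}\|y_i-y_i^*\|\to0.\tag{12}$$
Then $\operatorname{diam}Y_B\le\beta$ for large $n$, and $z_B\to z^*$. Lemma 14 gives $\gamma=(1+o(1))\sqrt{2/(\ell z^*)}$ and the existence of a minimizer. Letting $\varepsilon\to0$ sufficiently slowly with $n$ proves the theorem. Below, $\varepsilon$ and the sites are fixed.

*Step 1: The input.* For distinct $i,j\in B$, put
$$w^*_{ij}=w(y_i^*-y_j^*),\qquad\xi^*_{ij}=\frac{z^*}{w^*_{ij}},\qquad P^*_{ij}=\frac1{N^2\xi^*_{ij}},$$
and set $P^*_{ii}=0$. Include each edge $ij$ independently with probability $w^*_{ij}$, and let $\Gamma$ be the adjacency matrix.

By Hoeffding's inequality, with probability $1-o(1)$ every $i$ has $\mu_aw(y_i^*-v_a)N+O(N^{2/3})$ neighbors at every site $a$. Also $\mathbb E\operatorname{tr}(\Gamma-\mathbb E\Gamma)^4=O(N^3)$, because only closed walks that use each of their edges at least twice contribute. By Markov's inequality, we can fix a graph with these neighbor counts and with $\|\Gamma-\mathbb E\Gamma\|_{\mathrm{op}}=O(N^{3/4})$. Put this graph on $B$.

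By (11), all degrees are $z^*N+O(N^{2/3})$. They exceed $\rho$, so each bulk row is uniform on its neighbors. Thus $P_{ij}=(1+O(N^{-1/3}))\Gamma_{ij}/(z^*N^2)$ within $B$. Writing $P_B$ for this block of $P$, we have
$$\|P_B-P^*\|_{\mathrm{op}}=O(N^{-5/4}),\qquad N\sum_{j\text{ at site }a}P_{ij}=\frac{\mu_aw(y_i^*-v_a)}{z^*}+o(1).\tag{13}$$

*Step 2: Most affinities are correct.* Sums in this step run over distinct $i,j\in B$. Placing each $i\in B$ at $y_i^*$, and $S$ at any site, gives $\mathcal E=\sum P^*_{ij}\log\xi^*_{ij}+o(1)$ by (13). In any plot, the pairs that meet $S$ contribute at least $-o(1)$, by (4). A near-optimal plot therefore satisfies
$$\sum P_{ij}\log\xi_{ij}\le\sum P^*_{ij}\log\xi^*_{ij}+o(1).\tag{14}$$

To replace $P$ by $P^*$ on the left, we truncate Frullani's integral for $\log\xi$:
$$\psi(\xi)=\int_{1/N}^{N^3}\frac{e^{-t}-e^{-t\xi}}t\,dt.$$
The integrand lies in $[-1,\xi]$. For $\xi\ge N^{-2}$, its integral beyond $N^3$ is at most $e^{-N}$ in absolute value. Since $\psi$ is increasing, we have uniformly for $\xi\ge N^{-2}$,
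$$\log\min\{\xi,\sqrt N\}-o(1)\le\psi(\xi)\le\log\xi+o(1).$$

For each $t$, the Gaussian kernel matrix $\big(e^{-tz(1+\|y_i-y_j\|^2)}\big)_{i,j\in B}$ is positive semidefinite with trace at most $N$. So is the constant matrix $(e^{-t})$. Hence
$$\Big|\sum(P_{ij}-P^*_{ij})\psi(\xi_{ij})\Big|\le2N\|P_B-P^*\|_{\mathrm{op}}\log(N^4)=o(1).$$
With $\tilde\xi_{ij}=\min\{\xi_{ij},\sqrt N\}$, inequality (14) now yields $\sum P^*_{ij}\log(\tilde\xi_{ij}/\xi^*_{ij})\le o(1)$.

Moreover, $\sum P^*_{ij}=1+o(1)$, and (4) gives $\sum P^*_{ij}\xi^*_{ij}/\tilde\xi_{ij}\le1+N^{-1/2}$. Together these imply
$$\sum P^*_{ij}\,\varphi(\xi^*_{ij}/\tilde\xi_{ij})=o(1).$$
Since $P^*_{ij}=\Theta(N^{-2})$ and $\xi^*_{ij}=\Theta(1)$, all but $o(N^2)$ pairs satisfy $\xi_{ij}=(1+o(1))\xi^*_{ij}$, with a uniform error. Call these pairs *good*.

*Step 3: Most positions are correct.* Let $\tau=z^*/z$. Good pairs satisfy $s_{ij}=(1+o(1))\tau/w^*_{ij}$. A random choice yields $d+2$ indices at one site that are pairwise good. Since $s_{ij}\ge1$, we have $\tau\ge1-o(1)$.

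The squared distances among these $d+2$ points, divided by $\tau$, all equal $1-1/\tau+o(1)$. There are no $d+2$ distinct equidistant points in $\mathbb R^d$. Compactness therefore forces $\tau\to1$, so $z\to z^*$.

Again by random choice, pick one representative per site, so that the representatives are pairwise good and each is good with all but $o(N)$ indices. Their distances converge to those between the sites. After an isometry, the representatives converge to the sites. Hence $\|y_j-y_j^*\|=o(1)$ uniformly outside an exceptional set of $o(N)$ bulk indices.

*Step 4: All positions are correct.* Fix any $i\in B$, and let $\Delta$ be the decrease in loss when $y_i$ is moved to $y_i^*$. This move changes $Z=\Theta(N^2)$ by $O(N)$, so
$$\frac{N\Delta}2=N\sum_{j\ne i}P_{ij}\log\frac{w(y_i^*-y_j)}{w(y_i-y_j)}+\frac1{Nz}\sum_{j\ne i}\big(w(y_i-y_j)-w(y_i^*-y_j)\big)+O(1/N).$$
Put $\Lambda=\log(2+2\|y_i-y_i^*\|^2)$. Every $P_{ij}$ here is $O(N^{-2})$. By (5), the exceptional indices and those in $S$ contribute $o(1)\Lambda$.

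For all other $j$, we may replace $y_j$ by $y_j^*$ at a total cost of $o(1)$, because $w$ and $\log w$ are 1-Lipschitz. Using (13), we obtain
$$\frac{N\Delta}2=\sum_a\frac{\mu_aw(y_i^*-v_a)}{z^*}\,\varphi\Big(\frac{w(y_i-v_a)}{w(y_i^*-v_a)}\Big)+o(1)\Lambda,$$
uniformly in $i$. Every summand is nonnegative, and $\Delta\le n^{-3}$. Keeping only the site of $i$ gives $\varphi(w(y_i-y_i^*))\le o(1)\Lambda$.

For each $\delta>0$, the ratio $\varphi(w(y))/\log(2+2\|y\|^2)$ is bounded away from zero on $\|y\|\ge\delta$, since it is positive and continuous there and tends to $1$ at infinity. This proves (12). ∎

**Proof of Theorem 10.** Apply Lemma 12 to the bulk with $D=b$, and substitute the result into Lemma 11, using $n\le2N$. This gives the bound on $\gamma/b$.

For the lower bound on $e_2(\beta)$, approximate a finitely supported measure by $k$ equally weighted points on its support, allowing repetitions. Apply Lemma 12 with $D=\beta$ and let $k\to\infty$.

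For the upper bound, the uniform measure on a disc of diameter $\beta$ has energy at most
$$\frac4{\pi\beta^2}\int_{\|y\|\le\beta}w(y)\,dy=\frac{4\log(1+\beta^2)}{\beta^2}.$$
Finitely supported measures on the disc approximate its energy arbitrarily well. ∎
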